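# Limits of Reservoir Ensembles for Passive-Aggressive Learning: An Exact Error Floor on Spherical Data and a Three-Point Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Lu, Raff and Holt stabilize the Passive-Aggressive Classifier (PAC) by averaging $K$ past weight vectors, sampled according to how long each survived without an update. We prove two limits on this design.

First, take $T$ inputs uniform on the sphere in $\mathbb R^d$, with halfspace labels flipped at a fixed rate $\eta\in(0,1/2)$, and fix PAC's aggressiveness. For fixed $K$, as $d\to\infty$ with $d\ll T\le e^{o(d)}$, the smallest error of any linear combination of any $K$ iterates converges to $\eta+\frac{1-2\eta}{\pi}\arctan(\kappa/\sqrt K)$. The constant $\kappa$ is given by a two-variable minimization. The reservoir with standard weights and simple averaging attains this value, and so do $K$ equally spaced snapshots.

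Second, for every finite aggressiveness parameter, there are distributions on three points of the plane on which PAC's mean error is arbitrarily close to $0$, while a reservoir with weights proportional to survival has error arbitrarily close to $1$. The same construction gives a lower bound for general nondecreasing weightings.

## 1 Introduction

A passive-aggressive learner keeps its weight vector while examples are classified with enough margin, and corrects it otherwise [2]. Each step is cheap, which suits long, high-dimensional streams. Each step can also be large, so one mislabeled example may undo much earlier progress.

Wu et al. [1] address this with WRS-Augmented Training (WAT). It uses weighted reservoir sampling (WRS) to retain $K$ past vectors, favoring those with many passive rounds, and outputs their average. The method works well on benchmarks and sometimes beats the best single iterate. Its analysis, however, gives only upper bounds. **It leaves open whether a better choice of $K$ iterates could gain more, and whether favoring long survivors is safe.**

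In this paper we answer the first question for spherical inputs with random label noise, and the second in the worst case.

**In the high-dimensional spherical model, WAT is asymptotically optimal, including the constant, but its gain comes entirely from averaging.** Suppose the noise rate and aggressiveness are fixed and $K\log T=o(d)$. Then our lower bound holds even for a selector that knows the target, sees the whole trajectory and uses negative coefficients. For selectors that see survival times, losses and the true risk of each iterate, it holds for every $K$, provided $\log T=o(d)$. WAT with standard weights and simple averaging matches it when $Kd=o(T)$.

**In the worst case, the reservoir collects the very iterates that outliers have damaged.** In our example, iterates near the best classifier always fall just short of the required margin, so they never survive a round. An outlier pushes one point past the margin and another across the decision boundary, and the resulting iterate does survive. For every finite aggressiveness parameter, weights proportional to survival can give error near $1$, and exponential weights can give error near $1-1/e$.

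## 2 Review of related work

**Passive-aggressive online learning.** Let $(x_t,y_t)$, $0\le t<T$, be i.i.d. with $\|x_t\|\le1$ and $y_t=\pm1$, and put $z_t=y_tx_t$. As in [1], PAC means the PA-II rule of Crammer et al. [2]:
$$w_0=0,\qquad \ell_t=(1-w_t^\top z_t)_+,\qquad w_{t+1}=w_t+\frac{\ell_t}{\|z_t\|^2+1/(2C)}\,z_t .$$
Round $t$ is *passive* if $\ell_t=0$ and *aggressive* otherwise. Set $\omega=2C/(2C+1)$, with $\omega=1$ for $C=\infty$. For finite $C$, Theorem 5 of [2] states that, for every sequence and every $w^\circ$,
$$\sum_t\ell_t^2\le\frac1\omega\Big(\|w^\circ\|^2+2C\sum_t(1-z_t^\top w^\circ)_+^2\Big).\tag{1}$$
Recent last-iterate guarantees for related updates cover smooth losses in the low-noise regime [3] and PA-I with tuned aggressiveness [4].

**Weighted reservoir sampling.** The one-pass method of Efraimidis and Spirakis [5] returns a sample distributed as $K$ successive draws without replacement, each proportional to weight. Theorem 4 of [1] bounds the risk of the resulting ensemble through the base learner's regret. It assumes that the reservoir's average training loss is at most that of the whole run. Our example shows that some such assumption is indispensable.

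**Online-to-batch conversion.** For convex losses, the uniform average of the iterates inherits the online guarantee [6]. Survival times appear in the pocket algorithm [7], the voted perceptron [8] and cutoff averaging [9]. Bhaskara et al. [10] improve on uniform weighting by using data-dependent weights. Lower bounds of order $K^{-1/2}$ for sparse convex combinations are known for worst-case point sets [11]. We know of no earlier lower bound for arbitrary data-dependent choices of $K$ PAC iterates.

**High-dimensional dynamics.** The reduction of perceptron-type learning to two scalar differential equations comes from statistical physics, where it has also been used with label noise [12]. Miyoshi et al. [13] use it to evaluate combinations of a learner's states at prescribed times. Theirs is the closest precedent for our Theorem 2. Rigorous limits of this kind appear in [14, 15], and our net argument follows [16]. What we add is a bound that holds over all choices of times and coefficients, on streams of any subexponential length, including the initial transient.

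## 3 Our results: limits of WRS-Augmented Training

Let $R(w)$ denote the misclassification probability of $\operatorname{sign}(w^\top x)$. A *candidate* is a vector that PAC holds until an aggressive round replaces it. Its *survival time* $s$ is its number of passive rounds. WAT with weighting $f$ draws $K$ of the replaced candidates by WRS with weights $f(s)$. It returns their simple average or their $f$-weighted average.

### 3.1 Ensemble variants

*Standard* weights are $f(s)=s$, and *exponential* weights are $f(s)=e^s$. The pseudocode of [1] adds a guard of $10^{-8}$ to avoid division by zero. We take the guard to be zero unless stated otherwise. The *top-$K$* rule keeps the $K$ longest survivors. *Voting-based zeroing* clears each coordinate on which most stored vectors vanish.

Our lower bounds cover two larger classes.

- A **$K$-ensemble** is any linear combination of at most $K$ of $w_0,\dots,w_T$.
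- A rule that outputs a $K$-ensemble is **score-based** if its indices and coefficients depend only on the margins $w_t^\top z_t$, the norms $\|w_t\|$, the true risks $R(w_t)$ and independent randomness.

Without zeroing, every WAT variant is score-based. So are top-$K$, the moving average of $K$ iterates, and the oracle that returns the best single iterate.

### 3.2 Theoretical analysis

We first fix a natural distribution and optimize over ensembles. We then fix the weighting and look for a bad distribution. All proofs are in Appendix A.

**Reservoir-size bounds.** In the *spherical model*, $x$ is uniform on the unit sphere of $\mathbb R^d$. Its label is $\operatorname{sign}(u^\top x)$ for a unit vector $u$, flipped independently with probability $\eta\in(0,1/2)$.

Let $\operatorname{tilt}(w)$ be the tangent of the angle between $w$ and $u$ if $w^\top u>0$, and $\infty$ otherwise. Then
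$$R(w)\ge\eta+\frac{1-2\eta}{\pi}\arctan\operatorname{tilt}(w),$$
with equality when the tilt is finite.

Let $g,g'$ be independent standard Gaussians. Let $Z=|g'|$ with probability $1-\eta$ and $Z=-|g'|$ otherwise, with the sign chosen independently. For $a\in\mathbb R$ and $b>0$, define
$$F(a,b)=\tfrac12\mathbb E(1-aZ-bg)_+^2,\qquad \Psi(a,b)=F(a,b)/b^{\omega}.$$

**Proposition 1.** *For $\eta\in(0,1/2)$ and $\omega\in(0,1]$, the function $\Psi$ has a unique critical point $(a_*,b_*)$. It is the global minimizer, and $a_*>0$. Up to absolute constant factors,*
$$\kappa:=\frac{b_*}{a_*}\asymp\frac{\sqrt\omega\,\eta^{1/3}}{1-2\eta}.$$

In the next three statements, $T\ge2$ and $K\ge1$ may depend on $d$. "With high probability" (w.h.p.) means with probability tending to one.

**Theorem 1.** *Run PAC in the spherical model with fixed $\eta\in(0,1/2)$ and $C\in(0,\infty]$. Let $d\to\infty$ with $\log T=o(d)$, and fix $\varepsilon>0$.*

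*(a) If $K\log T=o(d)$, then w.h.p. all $K$-ensembles $w$ simultaneously satisfy*
$$\operatorname{tilt}(w)\ge\frac{\kappa-\varepsilon}{\sqrt K}.$$

*(b) With no restriction on $K$, the output of any score-based rule satisfies the same inequality w.h.p.*

Part (a) needs some restriction on $K$, since $d$ iterates can span $\mathbb R^d$. The constant $\kappa$ is best possible.

**Theorem 2.** *In the setting of Theorem 1, suppose $Kd=o(T)$. Then $\sqrt K\operatorname{tilt}(w)\to\kappa$ in probability for each of the following outputs $w$:*

- *WAT with standard weights, any guard in $[0,1]$, and simple averaging;*
- *the simple average of the snapshots $w_{\lfloor kT/K\rfloor}$, $1\le k\le K$.*

*Moreover, the tilt of the uniform average $\bar w=\frac1T\sum_{t<T}w_t$ tends to zero in probability.*

Nonlinear use of the stored vectors, such as majority voting or zeroing, does not evade the bound.

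**Corollary 1.** *In the setting of Theorem 1(a), let $u$ be uniformly random. Suppose the choice of $K$ indices is unchanged when one orthogonal map is applied to $u$ and all inputs, as holds for score-based rules. Then every classifier computed from the $K$ stored vectors alone has expected error at least*
$$\eta+(1-o(1))\,\frac{1-2\eta}{\pi}\arctan\frac{\kappa}{\sqrt K}.$$

**Weighting bounds.** Now fix $C\in(0,\infty)$ and put $A=18/\omega$. The *three-point model* draws $z=yx$ from
$$z^{(1)}=\frac{(1,-1)}{A},\qquad z^{(2)}=(0,1),\qquad z^{(3)}=-\frac{(1,2)}{3},$$
with positive probabilities $p_1,p_2,\nu$. The vector $w^\circ=(A+1,1)$ has margin one on the first two points. It misclassifies $z^{(3)}$, which is the outlier.

**Theorem 3.** *There is a constant $\Gamma$, depending only on $C\in(0,\infty)$, such that the following hold in the three-point model.*

*(a) Both $\frac1T\sum_{t<T}\mathbb ER(w_t)$ and $\mathbb ER(\bar w)$ are at most $\Gamma(\nu+1/T)$.*

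*(b) Let $f\ge0$ be nondecreasing with $f(1)>0$, and put*
$$\delta_f=\frac{\Gamma\nu}{p_1^5p_2}+\frac{2f(0)}{\nu\,\sup_{k\ge1}p_1^kf(k)}.$$
*For every fixed $K$, as $T\to\infty$, WAT has risk at least $p_2$ with probability at least $1-2\delta_f-o(1)$ under simple averaging, and at least $1-K\delta_f-o(1)$ under weighted averaging.*

*(c) If $\Gamma\nu<p_1^5p_2$, then for every fixed $K$, every convex combination of the $K$ longest survivors has risk at least $p_2$, with probability tending to one.*

*Parts (b) and (c) remain true with voting-based zeroing.*

**Corollary 2.** *Fix a finite $C$, a reservoir size $K$ and $\varepsilon\in(0,1/2)$. There is a three-point model in which, for all large $T$, both quantities in Theorem 3(a) are at most $\varepsilon$, while standard WAT and top-$K$ each have risk at least $1-\varepsilon$ with probability at least $1-\varepsilon$. Another three-point model gives the same conclusion for exponential weights, with risk at least $1-1/e-\varepsilon$. Under simple averaging, the models can be chosen independently of $K$.*

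A candidate with survival time $s$ is in use for $s+1$ rounds. For $f(0)>0$, we measure how much $f$ favors it beyond that share by
$$\rho_s=\frac{f(s)}{(s+1)f(0)},\qquad \rho(f)=\sup_s\rho_s.$$

**Corollary 3.** *Fix a finite $C$, and let $f$ be nondecreasing with $f(0)>0$.*

*(a) If $\rho_k\ge2^{15}\Gamma$ for some $k$, there is a three-point model in which, for every fixed $K$, WAT with simple averaging satisfies*
$$\liminf_{T\to\infty}\mathbb ER(w_{\rm WAT})\ \ge\ \frac{\rho_k\,\nu}{256}\ \ge\ \frac{\rho_k}{256\,\Gamma}\,\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb ER(w_t).$$

*(b) Conversely, suppose $\rho_s\ge1$ for all $s$, and let $K=1$. For every distribution and every realized stream, the expected risk of WAT is at most $\rho(f)$ times the mean of $R(w_t)$ over the rounds up to the last aggressive one.*

For the weightings in (b) and $K=1$, the worst-case inflation of risk is therefore of order $\rho(f)$ once $\rho(f)$ is large. In particular, it is $\Theta(1/\epsilon)$ for standard weights with a guard $\epsilon\to0$. The weighting $f(s)=s+1$ has $\rho(f)=1$.

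## 4 Relation to the numerical experiments

We ran no new experiments. Our results bear on three observations in [1].

**Beating the oracle.** WAT sometimes outperforms the best iterate seen so far. In the spherical model this happens for every fixed $K\ge2$, since the best iterate has limiting tilt $\kappa$ and WAT has $\kappa/\sqrt K$. Equally spaced snapshots do equally well. Beating the oracle is therefore not, on its own, evidence that survival times are informative.

**Larger reservoirs.** Accuracy tends to improve with $K$. In the spherical model with $\eta\le1/4$, the limiting excess error is of order $\eta^{1/3}\sqrt{\omega/K}$. Reaching twice the Bayes error takes $K\asymp\max\{1,\omega\eta^{-4/3}\}$. Up to a constant factor, storing $K$ vectors has the same limiting effect as dividing $\omega$ by $K$.

**Choice of weights.** Standard weights were found more reliable than exponential ones. Corollary 2 shows that neither is safe on all distributions. Corollary 3 suggests $f(s)=s+1$, or the running average $\bar w$, as a baseline.

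## 5 Conclusion, limitations, and future work

In the high-dimensional spherical model, we found the exact error floor for ensembles of $K$ PAC iterates and showed that WAT attains it. On three points in the plane, we showed that survival weighting can turn rare fluctuations into a lasting failure.

Both results concern PAC, and we do not treat the sparse learner FSOL. The spherical model lacks the sudden accuracy drops seen in [1], and the three-point model is adversarial. Neither rules out a benefit from survival times on particular datasets. The constant $\Gamma$ is not optimized, so we make no numerical claim about the specific guard $10^{-8}$. It remains open what unrestricted selection can achieve when $K\log T$ is comparable to $d$.

## A Proofs

The proof of Theorem 1 cuts the stream at the $K$ chosen times. Each piece contributes a component along $u$ and a noise component. We show that the noise components are nearly orthogonal, and that no piece has signal-to-noise ratio above $1/\kappa+o(1)$.

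### A.1 Limiting dynamics

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put
$$m=aZ+bg,\qquad \ell=(1-m)_+,\qquad q(a,b)=\mathbb P(m<1),\qquad r^2=a^2+b^2,$$
$$\mu=(1-2\eta)\sqrt{2/\pi},\qquad H(b)=\mathbb E(1-bg)_+=\Phi(1/b)+b\varphi(1/b).$$
Then $H(0)=1$ and $H'(b)=\varphi(1/b)>0$. The functions $F,q,H$ are smooth for $b>0$ and continuous up to $b=0$.

For Lipschitz $h$, integration by parts on each half-line gives $\mathbb E[Zh(Z)]=\mathbb Eh'(Z)+\mu h(0)$. Together with Gaussian integration by parts and $\ell^2=\ell(1-m)$, this yields
$$F_a=-\mathbb E\ell Z=aq-\mu H,\qquad F_b=-\mathbb E\ell g=bq,\qquad 2F=\mathbb E\ell+aF_a+bF_b.\tag{2}$$
The density of $(Z,g)$ is at least $2\eta$ times the standard Gaussian density. Hence
$$q\ge\eta,\qquad F\ge\eta(1+r^2)/2.\tag{3}$$
The density of $m$ is
$$p(y)=\frac2r\,\varphi\Big(\frac yr\Big)\Big[\eta+(1-2\eta)\Phi\Big(\frac{ay}{rb}\Big)\Big].\tag{4}$$

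**Proof of Proposition 1.** By (3), the sublevel sets of $\Psi$ are compact subsets of $\{b>0\}$, so a minimizer exists.

The Hessian of $F$ is $\mathbb E[\mathbf 1_{m<1}(Z,g)^\top(Z,g)]\succ0$. Suppose $\Psi$ has a critical point with value $\psi$. Then $F-\psi b^\omega$ is strictly convex, and its value and gradient vanish there. It is therefore positive everywhere else. So every critical point is the strict global minimizer.

Stars denote values at that point. By (2),
$$a_*q_*=\mu H_*,\qquad b_*^2q_*=\omega F_*,\qquad \mathbb E\ell=(2-\omega)F_*.\tag{5}$$
In particular $a_*>0$. Cauchy–Schwarz gives $F_*^2\le(\mathbb E\ell)^2\le2F_*q_*$, so $F_*\le2q_*$.

For $y\ge0$, the bracket in (4) lies in $[1/2,1]$. Hence $\mathbb P(\frac12<m<1)\le2\,\mathbb P(0<m\le\frac12)$, and
$$F_*\ge\tfrac18\,\mathbb P(m\le\tfrac12)\ge q_*/24.$$
Thus $F_*\asymp q_*$, $b_*^2\asymp\omega$ and $H_*\asymp1$.

Splitting on the sign of $Z$ gives $F(a,b_*)=O(1/a+\eta(1+a^2))$ for $a>0$. Since $a_*$ minimizes $F(\cdot,b_*)$, the choice $a=\eta^{-1/3}$ shows that $q_*=O(\eta^{1/3})$. Conversely, (3), $F_*\le2q_*$ and $a_*\ge\mu/q_*$ give
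$$4q_*^3\ge\eta(q_*^2+\mu^2)\ge\eta(\eta^2+\mu^2),$$
and $\eta^2+\mu^2$ is bounded below by an absolute constant. So $q_*\asymp\eta^{1/3}$. The claim follows from $\kappa=b_*q_*/(\mu H_*)$. ∎

With $B=b^2$, consider the system
$$\dot a=-qa+\mu H,\qquad \dot B=-2qB+2\omega F.\tag{6}$$

**Lemma 1.** *The right side of (6) is Lipschitz in $(a,B)$ on bounded subsets of $\{B\ge0\}$. Every solution has $b>0$ at positive times and converges to $(a_*,b_*)$. Along a solution, $\Psi$ strictly decreases except at that point.*

*Proof.* Equality of mixed partials in (2) gives $aq_b-bq_a=\mu H'$. Scaling gives $aq_a+bq_b=-p(1)$. Solving these two equations,
$$|q_a|\le\frac{p(1)}r+\frac{H'}b,\qquad |q_B|\le\frac{p(1)}{r^2}+\frac{H'}{b^2}.$$
Both are bounded, because $p(1)\le2\varphi(1/r)/r$ and $H'=\varphi(1/b)$. The derivatives $H_B=H'/(2b)$, $F_B=q/2$ and $F_a$ are bounded on bounded sets. This proves the first claim.

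By (3), $\dot B\ge-2B+\omega\eta$, so $b>0$ at positive times. There, (6) reads $(\dot a,\dot b)=-b^\omega\nabla\Psi$. The rest follows because $\Psi$ has compact sublevel sets and a single critical point. ∎

From now on, $(a(\tau),b(\tau))$ is the solution started at the origin, and $\Lambda(\tau,\tau')=\exp(-\int_\tau^{\tau'}q)$. The next lemma says that no stretch of the transient has a better signal-to-noise ratio than the equilibrium.

**Lemma 2.** *For $0\le\tau<\tau'$ and $\Lambda=\Lambda(\tau,\tau')$,*
$$\kappa^2\big(a(\tau')-\Lambda a(\tau)\big)^2\le b(\tau')^2-\Lambda^2b(\tau)^2.$$
*The right side is at least $\frac{\omega\eta}2(1-e^{-2(\tau'-\tau)})$.*

*Proof.* Let $Q=b^2-\kappa^2a^2$ and $\Omega=\{a\ge0,\ b>0,\ Q\ge0,\ r\le r_*\}$. By (6),
$$\dot Q=-2qQ+2(\omega F-\kappa^2\mu aH).\tag{7}$$

*Step 1: on $\Omega$ we have $\kappa^2\mu aH\le\omega F$, strictly if $b<b_*$.* By (5), equality holds at the equilibrium. So we must show that $aH/F\le a_*H_*/F_*$.

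Suppose $b<b_*$. Then $a\le a_*b/b_*$ and $H<H_*$. Minimality of $\Psi_*$ gives $F\ge F_*(b/b_*)^\omega\ge F_*b/b_*$. The strict inequality follows.

Suppose $b\ge b_*$. Then $r\le r_*$ gives $a\le a_*$. Put $G(b)=\min_aF(a,b)$, so that $G(b_*)=F_*$. It suffices to show that $G/H$ is nondecreasing.

The minimizing $a$ is smooth in $b$, because $F_{aa}>0$. At that $a$, (2) gives $2F=\mathbb E\ell+b^2q$. Since $\ell\le(\ell^2+\mathbf 1_{\ell>0})/2$, we have $\mathbb E\ell\le F+q/2$. Hence $F\le q(b^2+1/2)$. Using $\Phi(y)\ge y\varphi(y)$ in the last step,
$$\frac{G'}G=\frac{bq}F\ge\frac b{b^2+1/2}\ge\frac b{b^2+1}\ge\frac{H'}H.$$

*Step 2: the solution stays in $\Omega$ for $\tau>0$.* Both $a$ and $b$ are positive for $\tau>0$. As $\tau\to0$ we have $a\sim\mu\tau$ and $b^2\sim\omega\tau$. So initially $Q>0$ and $r<r_*$. Consider the first time, if any, at which one of these two inequalities fails.

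- If $Q=0$ and $r<r_*$, then $b<b_*$. Step 1 and (7) give $\dot Q>0$, a contradiction.
- Suppose $r=r_*$ and $Q>0$. Write $(a,b)=r(\cos\theta,\sin\theta)$, so that $\theta>\theta_*$. We have $r\dot r=\omega F-rF_r$, which vanishes at the equilibrium. By (2), $F_\theta=\mu bH$. Therefore
$$\partial_\theta(\omega F-rF_r)=-\mu b\,[(1-\omega)H+bH']<0.$$
So $\dot r<0$, again a contradiction.
- If $Q=0$ and $r=r_*$, the solution is at the equilibrium and stays there.

*Step 3.* By Steps 1 and 2 and (7), $Q(\tau')\ge\Lambda^2Q(\tau)$. That is,
$$\kappa^2\big(a(\tau')^2-\Lambda^2a(\tau)^2\big)\le b(\tau')^2-\Lambda^2b(\tau)^2.$$
By (6), $a(\tau')\ge\Lambda a(\tau)\ge0$. So $(a(\tau')-\Lambda a(\tau))^2\le a(\tau')^2-\Lambda^2a(\tau)^2$, which proves the first claim.

Finally, the right side equals $\int_\tau^{\tau'}2\omega F\,\Lambda(y,\tau')^2\,dy$. The second claim follows from $2F\ge\eta$ and $q\le1$. ∎

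### A.2 Reservoir-size bounds

Multiply the examples by $\sqrt d$ and divide the iterates by $\sqrt d$. Margins and tilts do not change. Now $\|z_t\|^2=d$ and $w_{t+1}=w_t+\gamma_tz_t$, where $\gamma_t=\omega\ell_t/d$.

**An exact decomposition.** Write
$$w_t=a_tu+b_tv_t,\qquad z_t=X_tu+Y_tv_t+\chi_t\xi_t,\qquad \chi_t=\sqrt{d-X_t^2-Y_t^2},$$
where $u,v_t,\xi_t$ are orthonormal and $b_t\ge0$. At $t=0$, put $v_0=0$ and $Y_0=0$. Almost surely, $b_t>0$ for all $t\ge1$.

By symmetry about $u$, for $t\ge1$ the pair $(X_t,Y_t)$ has a fixed law and is independent of $z_0,\dots,z_{t-1}$. Let $\mathcal G$ be generated by all these pairs and by the selection rule's own randomness. The recursion
$$\ell_t=(1-a_tX_t-b_tY_t)_+,\qquad a_{t+1}=a_t+\gamma_tX_t,\qquad b_{t+1}^2=(b_t+\gamma_tY_t)^2+\gamma_t^2\chi_t^2\tag{8}$$
is closed. So the indices and coefficients of a score-based rule are $\mathcal G$-measurable.

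Given the past and $(X_t,Y_t)$, the vector $\xi_t$ is uniform on the unit sphere of $\{u,v_t\}^\perp$. The later pairs are independent of $z_0,\dots,z_t$. Hence $\xi_t$ has this same law given $\mathcal G$ and $\xi_0,\dots,\xi_{t-1}$.

Define the $\mathcal G$-measurable quantities
$$\alpha_t=\frac{a_t}{b_t},\qquad \lambda_t=1+\frac{\gamma_tY_t}{b_t},\qquad \sigma_t=\gamma_t\chi_t,\qquad \beta_t=\frac{X_t-\alpha_tY_t}{\chi_t},$$
with $\alpha_0=0$ and $\lambda_0=1$. Then
$$w_{t+1}=\lambda_tw_t+\sigma_t(\beta_tu+\xi_t),\qquad b_{t+1}^2=\lambda_t^2b_t^2+\sigma_t^2.$$
For $i\le j$, put $\Lambda_{ij}=\prod_{i\le t<j}\lambda_t$. Let $e^{ij}\in\mathbb R^T$ have entries $\sigma_t\Lambda_{t+1,j}$ for $i\le t<j$ and zeros elsewhere. Write $\Xi e=\sum_te_t\xi_t$. Iterating the last display gives
$$w_j-\Lambda_{ij}w_i=\langle\beta,e^{ij}\rangle u+\Xi e^{ij},\qquad \|e^{ij}\|^2=b_j^2-\Lambda_{ij}^2b_i^2.\tag{9}$$
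For $i\le k\le j$, we also have
$$e^{ij}=\Lambda_{kj}e^{ik}+e^{kj},\tag{10}$$
and the two terms have disjoint supports.

**Lemma 3.** *For $\mathcal G$-measurable $e\in\mathbb R^T$ and $0<\varepsilon\le1$,*
$$\mathbb P\Big(\big|\|\Xi e\|^2-\|e\|^2\big|>\varepsilon\|e\|^2\ \Big|\ \mathcal G\Big)\le2\exp\big(-\varepsilon^2(d-2)/16\big).$$

*Proof.* Condition on $\mathcal G$ and assume $\|e\|=1$. Put $S_j=\sum_{t<j}e_t\xi_t$. Then $M_j=\|S_j\|^2-\sum_{t<j}e_t^2$ is a martingale with increments $2e_t\xi_t^\top S_t$. Stop it when $|M_j|$ first exceeds $\varepsilon$. Before then, $\|S_t\|^2\le2$.

A uniform unit vector $\xi$ in an $n$-dimensional subspace satisfies $\mathbb E\exp(\xi^\top y)\le\exp(\|y\|^2/(2n))$. So the stopped increments are conditionally sub-Gaussian with variance proxies $8e_t^2/(d-2)$. These sum to $8/(d-2)$, and the Chernoff bound finishes the proof. ∎

Below, $o(1)$ denotes an error that tends to zero in probability, uniformly over the indices involved. Write $\bar t=\omega t/d$.

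**Lemma 4.** *Assume $\log T=o(d)$. Fix $\delta>0$ and put $n=\lceil\delta d\rceil$.*

*(i) For $t\le T$, we have $(a_t,b_t^2)=(a(\bar t),b(\bar t)^2)+o(1)$.*

*(ii) For $n\le i\le j\le T$, we have $\Lambda_{ij}=\Lambda(\bar i,\bar j)+o(1)$. W.h.p., all these pairs satisfy $0<\Lambda_{ij}\le2\exp(-\omega\eta(j-i)/(2d))$.*

*(iii) W.h.p., $\sum(X_t^2+Y_t^2)/\chi_t^2\le3\delta$ over every window of at most $n$ consecutive rounds.*

*Proof.* Put $P_t=(a_t,b_t^2)$. By (8), $P_{t+1}-P_t=\frac\omega dU_t$, where
$$U_t=\big(\ell_tX_t,\ \ 2b_t\ell_tY_t+\omega\ell_t^2(1-X_t^2/d)\big).$$
Fix a compact set $\mathcal K\subset\{B\ge0\}$. While $P_t\in\mathcal K$, we have $\|U_t\|=O(1+X_t^2+Y_t^2)$, which is sub-exponential uniformly in $d$.

Representing a spherical vector as a normalized Gaussian vector couples $(X_t,Y_t)$ to $(Z,g)$ with $L^4$ error tending to zero. (At $t=0$ only $X_0$ matters.) By (2), the conditional mean of $U_t$ therefore converges to the right side of (6), uniformly on $\mathcal K$.

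Fix $L$ and $\varepsilon'>0$. Consider the conditionally centered terms $U_t\mathbf 1\{P_t\in\mathcal K\}$. By the martingale Bernstein inequality, their sum over a window of at most $Ld$ rounds exceeds $\varepsilon'd$ in norm with probability $e^{-\Omega(d)}$. There are at most $T^2=e^{o(d)}$ windows. So all these sums are $o(d)$.

*(i)* Fix $\varepsilon>0$. Let $\mathcal N$ be a sublevel set of $\Psi$, at a level above the minimum, whose diameter in the coordinates $(a,B)$ is at most $\varepsilon$. By Lemma 1, $\mathcal N$ is invariant, and the time-$\omega$ flow maps it into a compact subset of its interior. Choose an integer $L\ge1$ such that the solution from the origin is in that interior at time $\omega L$. Let $\mathcal K$ contain all points of $\{B\ge0\}$ within distance one of $\mathcal N$ or of this solution.

Apply Grönwall's inequality up to the first exit from $\mathcal K$. It shows that every segment of at most $Ld$ rounds, started at the origin or in $\mathcal N$, stays within $o(1)$ of the solution of (6) with the same start. In particular, the segment does not exit $\mathcal K$.

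By induction, w.h.p. $P_{kd}\in\mathcal N$ for all integers $k$ with $L\le k\le T/d$. The error in (i) is therefore at most $\varepsilon+o(1)$ at all times. Since $\varepsilon$ is arbitrary, (i) follows.

*(iii)* The same Bernstein bound applies to $X_t^2+Y_t^2$, whose mean is at most $2$. Windows of length one give $\max_t(X_t^2+Y_t^2)=o(d)$, so $\chi_t^2=d-o(d)$. Windows of length at most $n$ have sum at most $2n+o(d)$.

*(ii)* By (i), w.h.p. $b_t$ is bounded away from zero for $t\ge n$. So the Bernstein bound also applies to $\ell_tY_t/b_t$, whose conditional mean is $-q(a_t,b_t)+o(1)$. For any fixed $L$ and $j-i\le Ld$, we obtain
$$\sum_{i\le t<j}(\lambda_t-1)=-\int_{\bar i}^{\bar j}q+o(1),\qquad \sum_{i\le t<j}|\lambda_t-1|=O(1),\qquad \max_{t\ge n}|\lambda_t-1|=o(1).$$
Hence $\log\Lambda_{ij}=\log\Lambda(\bar i,\bar j)+o(1)$ on such windows. Chaining windows of length $d$ and using $q\ge\eta$ gives the exponential bound. For $j-i>Ld$, both $\Lambda_{ij}$ and $\Lambda(\bar i,\bar j)$ are then at most $2e^{-\omega\eta L/2}$, and $L$ is arbitrary. ∎

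Let $D_{ij}$ be the squared length of the projection of $\beta$ onto the span of $e^{ij}$. If $e^{ij}\ne0$, then (9) gives
$$D_{ij}=\frac{(a_j-\Lambda_{ij}a_i)^2}{b_j^2-\Lambda_{ij}^2b_i^2}.$$

**Lemma 5.** *If $\log T=o(d)$, then $\max_{0\le i<j\le T}D_{ij}\le\kappa^{-2}+o(1)$.*

*Proof.* Fix $\delta\le1/6$ and $n=\lceil\delta d\rceil$.

*Long gaps.* Let $i\ge n$ and $j-i\ge n$. By Lemma 4, the numerator and denominator of $D_{ij}$ are within $o(1)$ of their counterparts in Lemma 2. By that lemma, the denominator is bounded away from zero, and $D_{ij}\le\kappa^{-2}+o(1)$.

*Short gaps.* Let $j-i\le n$. By Cauchy–Schwarz and Lemma 4(iii),
$$D_{ij}\le\sum_{i\le t<j}\beta_t^2\le3\delta\max_{i\le t<j}(1+\alpha_t^2).$$
Since $D_{0j}=\alpha_j^2$, induction gives $\alpha_j^2\le1$ for $j\le n$. For $j\ge n$, Lemma 4(i) and Lemma 2 with $\tau=0$ give $\alpha_j^2\le\kappa^{-2}+o(1)$. So w.h.p. every short gap has $D_{ij}\le3\delta(2+\kappa^{-2})$.

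*Remaining pairs.* If $i<n<j$, then (10) gives $D_{ij}\le D_{in}+D_{nj}$, and both terms have been bounded.

Altogether, $D_{ij}\le\kappa^{-2}+6\delta(2+\kappa^{-2})+o(1)$. Let $\delta\to0$. ∎

**Proof of Theorem 1.** Take times $0=t_0\le t_1\le\dots\le t_K\le T$. Let $E$ be the span of the $K$ mutually orthogonal vectors $e^{t_{k-1}t_k}$.

By (9) and (10), every linear combination of $w_{t_1},\dots,w_{t_K}$ has the form $w=\langle\beta,e\rangle u+\Xi e$, with $e\in E$ and $\Xi e\perp u$. Lemma 5 gives, simultaneously for all choices,
$$\langle\beta,e\rangle^2\le\|e\|^2\sum_{k=1}^KD_{t_{k-1}t_k}\le K\big(\kappa^{-2}+o(1)\big)\|e\|^2.$$
It remains to show that $\|\Xi e\|^2\ge(1-o(1))\|e\|^2$.

For a score-based rule, $e$ is $\mathcal G$-measurable. So Lemma 3 proves (b).

For (a), condition on $\mathcal G$. There are at most $(T+1)^K$ spaces $E$, and the unit sphere of each has a $1/4$-net of size at most $9^K$. For fixed $\varepsilon'\in(0,1]$, the estimate of Lemma 3 fails at some net point with probability at most
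$$2\big(9(T+1)\big)^K\exp\big(-\varepsilon'^2(d-2)/16\big)\to0.$$
The largest absolute value of a quadratic form on a unit sphere is at most twice its largest absolute value on a $1/4$-net. So w.h.p. $\|\Xi e\|^2\ge(1-2\varepsilon')\|e\|^2$ on all the spaces $E$. ∎

**Proof of Theorem 2.** Let $t_1,\dots,t_K$ be $\mathcal G$-measurable times, and put $c=\omega\eta/2$. Suppose that, in probability,
$$\frac{\min_kt_k}d\to\infty,\qquad \frac1K\sum_{k\ne l}\exp\big(-c|t_k-t_l|/d\big)\to0.\tag{11}$$
By (9) and (10), $\langle e^{0i},e^{0j}\rangle=\Lambda_{ij}b_i^2$ for $i\le j$. Lemmas 1 and 4 then give
$$\sum_ka_{t_k}=(1+o(1))Ka_*,\qquad \Big\|\sum_ke^{0t_k}\Big\|^2=(1+o(1))Kb_*^2.$$
By Lemma 3, the average of the $w_{t_k}$ has tilt $(1+o(1))\kappa/\sqrt K$. Equally spaced times satisfy (11), because $T/(Kd)\to\infty$.

For WAT, index each candidate by the first round in which it is used. Every round is aggressive with conditional probability at least $\eta$. Since $T(1-\eta)^d\to0$, w.h.p. all survival times are below $d$.

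Near the equilibrium, a round is passive with conditional probability bounded away from zero, because $q_*<1$. By Lemma 4(i) and Azuma's inequality, the total weight is $\Omega(T)$ w.h.p. It remains $\Omega(T)$ after removing the live vector and any $K$ candidates, because $Kd=o(T)$.

The candidates indexed in a window of $d$ rounds have total weight at most $2d$. So, given such a stream and the earlier draws, each draw lands in a specified window with probability $O(d/T)$. The probability that any draw precedes round $Ld$ is then $O(KLd/T)$. The second expression in (11) has conditional expectation $O(Kd/T)$. This proves (11).

For $\bar w$, the same inner-product formula gives $\|\frac1T\sum_te^{0t}\|^2=O(d/T)$ w.h.p., while $\frac1T\sum_ta_t\to a_*$. Lemma 3 shows that its tilt tends to zero. ∎

**Proof of Corollary 1.** Let $V$ be the span of the stored vectors, and let $u'=2\Pi_Vu-u$ be the reflection of $u$ in $V$. The tuples $(u,w_{t_1},\dots,w_{t_K})$ and $(u',w_{t_1},\dots,w_{t_K})$ have orthogonally invariant laws and the same Gram matrix. They therefore have the same law.

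The halfspaces of $u$ and $u'$ disagree on a set of measure $2\angle(u,V)/\pi$. On that set, any classifier disagrees with one of them. So a classifier computed from the stored vectors has expected disagreement at least $\mathbb E\angle(u,V)/\pi$ with $\operatorname{sign}(u^\top x)$. Its error is $\eta$ plus $1-2\eta$ times this disagreement. Theorem 1(a) bounds $\angle(u,V)$ from below and gives the claim. ∎

### A.3 Weighting bounds

We return to the original scaling and write $w=(w',w'')$. Two properties of PAC with finite $C$ are used throughout. An aggressive step on $z$ adds $z$ with a coefficient of at least $\omega\ell_t$. Afterwards, the margin on $z$ is still below one.

Call $w$ *damaged* if $w'-w''\ge A$, that is, if it is passive on $z^{(1)}$. Call it *healthy* if $w''\ge0$ and $w'-w''\ge A-1$.

**Lemma 6.** *The following hold for every sequence of the three points.*

*(i) Every iterate has $w''<1$, and every damaged iterate has $w''\le-1$.*

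*(ii) A healthy iterate is aggressive on all three points, and an outlier turns it into a damaged iterate.*

*(iii) An undamaged iterate can be passive only on the outlier.*

*Proof.* We show by induction that $w''<1$, and that damaged iterates have $w'\le A-1$. Both statements hold at $w_0=0$.

- An aggressive step on $z^{(1)}$ lowers $w''$ and leaves the iterate undamaged.
- A step on $z^{(2)}$ fixes $w'$ and raises $w''$ to a value below one. If the result is damaged, so was its predecessor.
- An aggressive step on $z^{(3)}$ lowers both coordinates. So only the case $w'>A-1$ needs checking. In that case the iterate is undamaged, which gives $w''>-1$ and $w'<A+1$. Its loss is $1+(w'+2w'')/3>A/3$. Hence $w'$ falls by at least $\omega A/9=2$, to below $A-1$.

A damaged iterate therefore has $w''\le w'-A\le-1$. This proves (i). Part (iii) follows, since $w''<1$ makes every round on $z^{(2)}$ aggressive.

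A healthy iterate is undamaged by (i), and its loss on the outlier exceeds $A/3$. The resulting step raises $w'-w''$ by at least $2$. This proves (ii). ∎

**Proof of Theorem 3.** Apply (1) with $w^\circ=(A+1,1)$. For a constant $\Gamma_0\ge1$ depending only on $C$,
$$\sum_t\ell_t^2\le\Gamma_0(1+N_{\rm out}),\tag{12}$$
where $N_{\rm out}$ is the number of outliers. Set $\Gamma=4A^2\Gamma_0$. The squared hinge loss is convex and dominates the 0–1 loss. Taking expectations in (12) and applying Jensen's inequality proves (a).

For the rest, assume $\Gamma\nu<p_1^5p_2$, since otherwise (b) is vacuous. Here w.h.p. refers to $T\to\infty$.

*Most rounds are healthy.* Let $U$ count the rounds with an unhealthy iterate. Such an iterate has loss at least $1/A$ on $z^{(1)}$ or on $z^{(2)}$. So in such a round, $\ell_t\ge1/A$ with conditional probability at least $p_1p_2$. By (12), at most $A^2\Gamma_0(1+N_{\rm out})$ rounds have $\ell_t\ge1/A$. Therefore
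$$U\le(\phi+o(1))T,\qquad \phi=\frac{\Gamma\nu}{4p_1p_2}<\frac14.$$
This holds in expectation and, by Azuma's inequality, w.h.p.

*Many damaged candidates survive.* Put $k_0=\lfloor\log T/(4\log(1/p_1))\rfloor$, so that $p_1^{k_0}\ge T^{-1/4}$. Fix $1\le k\le k_0$. For $t<T-k$, let $I_t$ indicate that $w_t$ is healthy, $z_t$ is the outlier, and the next $k$ examples all equal $z^{(1)}$. By Lemma 6(ii), each such $t$ produces a different damaged candidate with survival time at least $k$.

The variables $I_t-\nu p_1^k\mathbf 1\{w_t\text{ healthy}\}$ are centered, bounded by one, and uncorrelated at lags above $k$. Their sum has variance at most $(2k+1)T$. By Chebyshev's inequality, it exceeds $\nu p_1^kT/8$ in absolute value with probability $O(k/\sqrt T)$. A union bound shows that w.h.p.:

(E1) For every $1\le k\le k_0$, at least $K+\frac12\nu p_1^kT$ damaged candidates with survival time at least $k$ are offered to the reservoir.

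*Few undamaged candidates survive.* For $k\ge1$, let $N_k$ count the undamaged candidates with survival time at least $k$. By Lemma 6, each of them is unhealthy and begins with $k$ consecutive outliers. So $\mathbb EN_k\le\nu^k\,\mathbb EU$. Since $\nu<p_1^5$, we have $T\nu^{k_0}=O(T^{-1/4})$. Hence w.h.p.:

(E2) $N_{k_0}=0$.

On (E1) and (E2), the $K$ longest survivors are all damaged. Any convex combination of them has $w''\le-1$ and misclassifies $z^{(2)}$. This proves (c).

*The draws.* Put $h=\max_{1\le k\le k_0}p_1^kf(k)$. On (E1), monotonicity of $f$ shows that the weight still available at each of the $K$ draws is at least $\nu hT/2$. On (E2), the total weight of undamaged candidates is at most
$$Tf(0)+\sum_{k=1}^{k_0}f(k)N_k.$$
Since $\nu\le p_1/2$, we have $\sum_{k=1}^{k_0}f(k)\nu^k\le2h\nu/p_1$. So each draw is undamaged with probability at most
$$\frac{2f(0)}{\nu h}+\frac{4\phi}{p_1}+o(1)\le\delta_f+o(1).$$

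By Markov's inequality, at least half of the draws are damaged with probability at least $1-2\delta_f-o(1)$. Lemma 6(i) then makes the second coordinate of their simple average negative. By a union bound, all draws are damaged with probability at least $1-K\delta_f-o(1)$, which handles the weighted average.

In each case, at least half of the stored vectors have a nonzero second coordinate. Voting-based zeroing therefore leaves that coordinate unchanged. ∎

**Proof of Corollary 2.** For standard weights and top-$K$, take $p_1=\varepsilon/2$. For exponential weights, take $p_1=1/e+\varepsilon/2$, so that $\sup_kp_1^ke^k=\infty$. In both cases the second term of $\delta_f$ vanishes. Put $p_2=1-p_1-\nu$ and take $\nu$ small enough in Theorem 3. ∎

**Proof of Corollary 3.** For (a), note that $k\ge1$, since $\rho_0=1$. Take $p_2=1/(4k)$ and $\nu=32f(0)/f(k)$. Then $\nu/p_2\le128/\rho_k\le1$. So $p_1\ge1-1/(2k)$, which gives $p_1\ge p_1^k\ge1/2$. Hence
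$$\delta_f\le\frac{2^{12}\Gamma}{\rho_k}+\frac18\le\frac14.$$
By Theorem 3(b), the lower limit of the expected risk is at least $p_2/2\ge\rho_k\nu/256$. Theorem 3(a) gives the second inequality.

For (b), let $s_1,s_2,\dots$ be the survival times of the replaced candidates. Then $T'=\sum_j(s_j+1)$ is the number of rounds up to the last aggressive one. Candidate $j$ is drawn with probability
$$\frac{f(s_j)}{\sum_if(s_i)}\le\rho(f)\,\frac{s_j+1}{T'},$$
and it is in use for exactly $s_j+1$ of those rounds. Multiply by its risk and sum over $j$. ∎

**Remark.** The three-point model satisfies the bounded-loss assumption of [1]. The proof of Lemma 6 gives $w''<1$ and $w'<A+1$. Only aggressive outlier steps lower $w'$, and they end with $w'+2w''>-3$. So $w'>-5$ always. A step that lowers $w''$ ends with $w'+2w''>-3$ or with $w'-w''<A$. So $w''>-A-5$ always. All losses are therefore bounded by a constant depending only on $C$.
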